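# Approximate k-Median and k-Means Clustering without the Parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

A clustering objective is often a stand-in for an unknown target clustering. Suppose that every $(1+\alpha)$-approximation to the $k$-median or $k$-means objective is $\epsilon$-close to the target. Balcan, Blum and Gupta showed that one can then efficiently find a clustering with error $O(\epsilon/\alpha)$, whatever the cluster sizes. Their algorithm must be told $\alpha$ and $\epsilon$. For $k$-median its error bound is $40\epsilon/\alpha+O(\epsilon)$, even when the optimal cost is also given.

We show, for finite metric spaces and $\alpha\le 1$, that none of these parameters is needed. For $k$-median we give a randomized polynomial-time algorithm that sees only the instance and has expected error $4\epsilon/\alpha+O(\epsilon\log(2/\alpha))$. Unless NP = RP, the leading constant 4 is optimal as $\alpha\to0$ among algorithms whose running time is bounded by one polynomial for all $\alpha$ and $\epsilon$. This holds even for algorithms that are given every parameter. For $k$-means we obtain error $O(\epsilon/\alpha)$ with no parameters. When the parameters are given, we reduce the leading constant for $k$-means from 200 to 16, against a lower bound of 8 of the same kind.

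## 1 Introduction

When data are clustered by minimizing an objective such as $k$-median, the real aim is usually to recover some correct grouping of the points. Balcan, Blum and Gupta [BBG09] turned this aim into a hypothesis. An instance has the *$(1+\alpha,\epsilon)$-property* if every clustering of cost at most $(1+\alpha)\mathrm{OPT}$ misclassifies less than an $\epsilon$ fraction of the points. Their main theorem for $k$-median and $k$-means finds a clustering with error $O(\epsilon/\alpha)$ in polynomial time, even when a $(1+\alpha)$-approximation is NP-hard to compute.

Two things limit the use of this theorem. First, the algorithm groups points at a distance scale computed from $\alpha$ and $\epsilon$. These numbers describe the relation between the data and a target that we cannot see, and checking them is NP-hard [SYZ10]. Second, the constant is large. For $k$-median, the proof in [BBG09] gives error $(40/\alpha+25)\epsilon$ when OPT is known. When OPT is estimated by a $\beta$-approximation it gives $(40\beta/\alpha+25)\epsilon$, and $40\beta>69$ even for the best possible $\beta$.

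In this paper we remove the parameters and, for $k$-median, determine the constant. Our results are for finite metric spaces and $\alpha\le1$, and they allow arbitrary cluster sizes.

* **$k$-median without parameters (Theorem 3.2).** A randomized polynomial-time algorithm that is given neither $\alpha$, $\epsilon$ nor OPT has expected error $4\epsilon/\alpha+O(\epsilon\log(2/\alpha))$. The bound therefore holds at once for every pair $(\alpha,\epsilon)$ that the instance satisfies.
* **A matching lower bound (Theorem A.1).** Unless NP = RP, no polynomial-time algorithm has a leading constant below 4 for $k$-median, or below 8 for $k$-means, as $\alpha\to0$. This holds even if $\alpha$, $\epsilon$ and OPT are part of the input. It extends to running time $f(\alpha,\epsilon)\cdot\mathrm{poly}$ unless Clique has a randomized fixed-parameter algorithm. It does not cover running times whose exponent depends on $\alpha$ or $\epsilon$.
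* **Deterministic algorithms (Theorems 3.1, 4.1 and 4.2).** Given $\alpha$, $\epsilon$ and OPT, we get error $(4/\alpha+25)\epsilon$ for $k$-median and $(16/\alpha+25)\epsilon$ for $k$-means. The $k$-means bound in [BBG09] is $(200/\alpha+25)\epsilon$. With no parameters, we get error $O(\epsilon/\alpha)$ for both objectives.

Thus, for $k$-median, not knowing the parameters costs nothing in the leading term. The constant in the lower-order term of Theorem 3.2 is large, so its numerical gain is for small $\alpha$. Theorems 3.1 and 4.1 improve the earlier bounds for every $\alpha$. We do not treat the min-sum objective.

### 1.1 Related Work

**Work on approximation algorithms:** Local search gives constant-factor approximations for both objectives [AGK+04, GT08]. For $k$-median the ratio was brought to $2+\eta$ in [CGL+25] and to $1.95$ in [BCF+26]. The preprint [Ope26] gives $1+2/e+\eta$, matching the known hardness [JMM+03]. We use such algorithms only to estimate OPT. A ratio below 2 is what our analysis needs to reach the constant 4.

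**Work on error to a target clustering:** The closest work is [BBG09] and its journal version [BBG13]. We take from it the model and the division into good and bad points. Gupta, Roughgarden and Seshadhri [GRS16] gave another recovery algorithm for $k$-median, which starts from the same threshold graph. Schalekamp, Yu and van Zuylen [SYZ10] drew attention to the need for $\alpha$ and $\epsilon$, and proposed ways to run the algorithms of [BBG09] without them. When all target clusters are large, error $\epsilon$ is achievable [BBG09, ABS10], and local search is an approximation scheme under a related condition [CS17]. Balcan and Braverman [BB09] strengthened the min-sum results. We know of no earlier parameter-free algorithm that outputs one clustering with error $O(\epsilon/\alpha)$ for arbitrary cluster sizes.

**Techniques we borrow:** Greedy covering by balls appears in [CKMN01], the score $\sum_x(r-d(x,a))_+$ in [MP03], and linear programs over stars in [JMM+03]. Our lower bound uses isolation [VV86], a covering gadget in the style of [Fei98], and the pruning of a short list of candidate witnesses as in [OW91].

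## 2 Definitions and Preliminaries

An instance consists of an explicitly given finite metric space $(X,d)$, a set $S\subseteq X$ of $n$ data points, and an integer $k$. Points may coincide. A *$k$-clustering* is a partition of $S$ into $k$ sets, some of which may be empty. The target $\mathcal C_T$ has $k$ nonempty clusters. For $z\in\{1,2\}$ let
$$\Phi_z(\mathcal C)=\sum_{i}\min_{c\in X}\sum_{x\in C_i}d(x,c)^z .$$
Thus $\Phi_1$ is the $k$-median objective and $\Phi_2$ is the $k$-means objective. We write $\mathrm{Ball}(a,r)$ for the closed ball, $d(A,a)=\sum_{x\in A}d(x,a)$, and $t_+=\max(t,0)$.

Let $\mathrm{err}(\mathcal C,\mathcal C')=\min_\sigma\sum_i|C_i\setminus C'_{\sigma(i)}|$, where $\sigma$ ranges over bijections, and let $\mathrm{dist}=\mathrm{err}/n$. Both satisfy the triangle inequality.

**Definition 1 ([BBG09]).** An instance has the *$(1+\alpha,\epsilon)$-property* for $\Phi_z$ if $\mathrm{dist}(\mathcal C,\mathcal C_T)<\epsilon$ whenever $\Phi_z(\mathcal C)\le(1+\alpha)\mathrm{OPT}$.

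Throughout, $0<\alpha\le1$ and $m=\epsilon n$ is a positive integer. Rounding $\epsilon$ up to a multiple of $1/n$ does not change the property. We assume $\mathrm{OPT}>0$, since otherwise an optimal clustering is easy to find.

Fix an optimal clustering $\mathcal C^*$ with centers $c_1,\dots,c_k$. Since $\mathrm{err}(\mathcal C^*,\mathcal C_T)<m$, it suffices to bound the error with respect to $\mathcal C^*$. Let $w(x)$ be the distance from $x$ to its center, and let $\mathrm{far}(r)$ be the number of points with $w(x)>r$. Define
$$\tau=\frac{\alpha\,\mathrm{OPT}}{m},\qquad R=\Big(\frac{\tau}{3^z-1}\Big)^{1/z},\qquad\text{so that}\qquad \frac{\mathrm{OPT}}{R^z}=\frac{(3^z-1)m}{\alpha}. \tag{1}$$
A point $x\in C_i^*$ is *good* if $d(x,c_j)^z>w(x)^z+\tau$ for all $j\ne i$, and *bad* otherwise. Let $b(A)$ be the number of bad points in $A$, and let $b=b(S)$.

Our algorithms produce at most $k$ disjoint sets. Any leftover points are added to one of them, which cannot reduce the number of correctly classified points.

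**Fact 2.1.** (a) Both objectives have deterministic polynomial-time constant-factor approximations [AGK+04, GT08].

(b) There is a randomized polynomial-time $1.95$-approximation for $k$-median [BCF+26, Part I, Theorem 1.1]. By repetition, it yields a solution of cost at most $1.96\,\mathrm{OPT}$ with probability at least $1-1/n$.

### 2.1 Two Natural Approaches, and Where They Fall Short

The parameters matter only because they determine the radius $R$. There are two obvious ways to do without it.

* One could try every radius and return the cheapest clustering found. However, the property says nothing about costs above $(1+\alpha)\mathrm{OPT}$, and such clusterings can have error close to $1/2$ [BBG09, Theorem A.1].
* One could use the largest radius at which the cost still looks acceptable. Section 4 shows that a version of this gives error $O(\epsilon/\alpha)$. However, a radius slightly above $R$ may merge clusters that should stay apart while still missing merges that should be made. For $k$-median, the estimates of Section 3.3 then give only about $6\epsilon/\alpha$.

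Our algorithm instead draws the radius uniformly between zero and the largest acceptable value. The two kinds of mistakes then trade off against each other, wherever $R$ lies in this range.

## 3 The k-Median Problem

Section 3.1 collects the consequences of the property that we need. Section 3.2 treats known parameters, and Section 3.3 removes them.

### 3.1 Implications of the $(1+\alpha,\epsilon)$-Property

The first lemma is a variant of [BBG09, Lemmas 3.1 and A.1], and it holds for both objectives.

**Lemma 3.1.** *If the instance has the $(1+\alpha,\epsilon)$-property for $\Phi_z$, then $b\le 8m$.*

*Proof.* Give each bad point a destination cluster that witnesses its badness. Moving any $m$ bad points to their destinations raises the cost by at most $m\tau=\alpha\,\mathrm{OPT}$. So no such move can produce $m$ errors with respect to the target.

Number the target clusters $T_i$ according to a best matching with $\mathcal C^*$, and let $G_i=C_i^*\cap T_i$. Fewer than $m$ points lie outside $\bigcup_i G_i$. Hence fewer than $m$ indices satisfy $|G_i|=1<|C_i^*|$. Apart from at most $2m$ exceptions, then, every bad point either lies in a set $G_i$ of size at least 2 or forms a singleton cluster of $\mathcal C^*$.

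Suppose there are $3m$ bad points of the first kind. Since $\lfloor s/2\rfloor\ge s/3$ for $s\ge2$, we can move $m$ of them while taking at most half of each $G_i$. The unmoved part of $G_i$ is then a largest part into which $G_i$ is split. So every matching makes at least $m$ errors, a contradiction.

Suppose there are $3m$ bad points of the second kind. Their destinations define a graph on them of out-degree at most one, and such a graph is 3-colorable. Moving $m$ points of one color empties $m$ clusters. Then $m$ target clusters are matched to empty sets, again a contradiction. ∎

For the rest of this section $z=1$, so $\tau=2R$.

**Lemma 3.2.** *Let $x,y$ lie in different clusters of $\mathcal C^*$. If $x$ is good, then $d(x,y)>2R+w(x)-w(y)$. If both are good, then $d(x,y)>2R$.*

*Proof.* If $c_j$ is the center of $y$, then $w(x)+2R<d(x,c_j)\le d(x,y)+w(y)$. For the second claim, add this inequality to the symmetric one. ∎

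Define the *surplus* of $A\subseteq S$ by
$$\mathrm{sur}(A)=\max_i\big(|A\cap C_i^*|-|A\setminus C_i^*|\big)_+ .$$
A set can be served cheaply from one center only if its surplus is large.

**Lemma 3.3.** *For all $A\subseteq S$, $a\in X$ and $0<\rho\le R$,*
$$d(A,a)\ \ge\ \rho\,\big(|A|-\mathrm{sur}(A)-2b(A)\big).$$

*Proof.* The left side is nonnegative, so it suffices to take $\rho=R$. Let $A'$ be the set of good points of $A$. By Lemma 3.2, those within distance $R$ of $a$ lie in a single cluster $C_i^*$. Form as many disjoint pairs as possible with one point in $A'\cap C_i^*$ and one in $A'\setminus C_i^*$.

Each pair contributes more than $2R$ to $d(A,a)$. Each unpaired point of $A'\setminus C_i^*$ contributes more than $R$. The unpaired points of $A'\cap C_i^*$ number at most $\mathrm{sur}(A')\le \mathrm{sur}(A)+b(A)$. Since $|A'|=|A|-b(A)$, the lemma follows. ∎

### 3.2 An Algorithm for Known Parameters

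> **Algorithm 1.** *Input:* the instance and $R$.
>
> Set $Y=S$. For $j=1,\dots,k$, let $Q_j$ be a largest set of the form $Y\cap\mathrm{Ball}(a,R)$ with $a\in X$, and remove it from $Y$. Output $Q_1,\dots,Q_k$.

**Theorem 3.1 ($k$-median, known parameters).** *If the instance has the $(1+\alpha,\epsilon)$-property for $k$-median and we are given $\alpha$, $\epsilon$ and $\mathrm{OPT}$, then the output of Algorithm 1 is within distance $(4/\alpha+25)\epsilon$ of the target.*

*Proof.* Let the *core* $K_i$ consist of the good points of $C_i^*$ with $w(x)\le R$. The number $u$ of points outside all cores is at most $b+\mathrm{OPT}/R$. Lemma 3.2 gives the following.

$(\ast)$ *If a ball of radius $R$ meets $K_i$, then all its good points lie in $C_i^*$.*

Let $I$ be the set of indices $i$ such that $K_i$ meets some $Q_j$, and let $Q(i)$ be the first such set. By $(\ast)$ these sets are distinct. Assign the remaining sets $Q_j$ bijectively to the indices outside $I$, again writing $Q(i)$. For every $i$, all of $K_i$ was still in $Y$ when $Q(i)$ was chosen, so $|Q(i)|\ge|K_i|$.

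The cores with $i\notin I$ are disjoint from every $Q_j$. Therefore
$$\sum_{i\notin I}|K_i|\ \le\ \sum_{i\notin I}|Q(i)|\ \le\ n-\sum_{i\in I}|Q(i)|-\sum_{i\notin I}|K_i|\ \le\ u .$$
Match $Q(i)$ to $C_i^*$. By $(\ast)$, the number of correctly classified points is at least
$$\sum_{i\in I}|Q(i)|-b\ \ge\ \sum_{i\in I}|K_i|-b\ \ge\ n-2u-b.$$
So there are at most $2\,\mathrm{OPT}/R+3b+m\le 4m/\alpha+25m$ errors with respect to the target. ∎

### 3.3 An Algorithm without Parameters

For a trial radius $r$, we cut $S$ into *pieces*, possibly many more than $k$. A linear program then decides which pieces to keep.

**Pieces.** Start with $Y=S$ and repeat the following until $Y$ is empty. Let $B$ be a largest set of the form $Y\cap \mathrm{Ball}(a,r)$ with $a\in X$. Then choose $a'\in X$ to maximize
$$\sum_{x\in B}\big(r-d(x,a')\big)+\sum_{x\in Y\setminus B}\big(r-d(x,a')\big)_+ .$$
If the maximum is positive, call it $v(P)$ and let the next piece be $P=B\cup(Y\cap\mathrm{Ball}(a',r))$, with $a_P=a'$. Otherwise let $P=B$ and $v(P)=0$. Call $B_P=B$ the *base* of $P$, and remove $P$ from $Y$.

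Write $P\preceq Q$ if $P=Q$ or $P$ was created before $Q$. The two greedy choices give the following facts.

* **(P1)** Any ball of radius $r$ centered in $X$ contains at most $|B_P|$ points of $\bigcup_{Q\succeq P}Q$. In particular $|P\setminus B_P|\le|B_P|$, and $|B_Q|\le|B_P|$ for $Q\succeq P$.
* **(P2)** If $P\subseteq A\subseteq\bigcup_{Q\succeq P}Q$, then $d(A,a)\ge r|A|-v(P)$ for every $a\in X$. If $v(P)>0$, then $d(P,a_P)=r|P|-v(P)$.

**The linear program.** There is a variable $\xi_{aPQ}\ge0$ for each $a\in X$ and each pair $P\preceq Q$. It indicates that $Q$ belongs to a cluster with center $a$ whose earliest piece is $P$. Let $L(r)$ be the minimum of $\sum_{a,P\preceq Q}\xi_{aPQ}\,d(Q,a)$ subject to
$$\xi_{aPQ}\le \xi_{aPP},\qquad \sum_{a}\sum_{P\preceq Q}\xi_{aPQ}=1\ \text{ for each }Q,\qquad \sum_{a,P}\xi_{aPP}\le k .$$

**Rounding.** Take an optimal solution and let $y_P=\sum_a\xi_{aPP}\le1$. Lay half-open intervals of lengths $y_P$ end to end in $[0,k)$. Draw $t$ uniformly from $[0,1)$, and keep the pieces whose intervals meet $t+\mathbb Z$. At most $k$ pieces are kept, and $P$ is kept with probability $y_P$. Let $\mathcal C_r$ be the resulting clustering.

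> **Algorithm 2.** *Input:* the instance.
>
> *Step 1.* Let $U$ be $50/49$ times the cost of the solution from Fact 2.1(b). The *grid* is $\{g,2g,\dots,U\}$, where $g=U/n^2$.
>
> *Step 2.* Let $\bar r$ be the largest grid point such that $L(r)\le U$ for all grid points $r\le\bar r$. If there is none, output any clustering.
>
> *Step 3.* Draw $r$ uniformly from the grid points up to $\bar r$, and output $\mathcal C_r$.

**Theorem 3.2 ($k$-median, no parameters).** *Algorithm 2 runs in polynomial time. If the instance has the $(1+\alpha,\epsilon)$-property for $k$-median, then the expected distance from its output to the target is at most*
$$\frac{4\epsilon}{\alpha}+O\Big(\epsilon\log\frac2\alpha\Big).$$

For the analysis we decompose the optimal LP solution into *stars*. For each $a$, $P$ and $t\in(0,\xi_{aPP}]$, form the star $(a,P,A)$, where $A$ is the union of the pieces $Q$ with $\xi_{aPQ}\ge t$. Its *head* $P$ is the earliest piece in $A$. Give each distinct star a weight $\lambda$ equal to the measure of the values $t$ that produce it.

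The stars containing any given point have total weight 1, and those with head $P$ have total weight $y_P$. Moreover $L(r)=\sum\lambda\, d(A,a)$.

The first error bound holds for every radius.

**Lemma 3.4.** *If $0<\rho\le\min(r,R)$, then $\mathbb E\,\mathrm{err}(\mathcal C_r,\mathcal C^*)\le L(r)/\rho+\mathrm{far}(r)+2b$.*

*Proof.* Applying (P2) to every star gives
$$L(r)\ \ge\ rn-\sum_Py_Pv(P)\ =\ \sum_P\Big[y_P\big(r|P|-v(P)\big)+(1-y_P)\,r|P|\Big].$$
We have $r|P|-v(P)\ge\rho(|P|-\mathrm{sur}(P)-2b(P))$. This is immediate if $v(P)=0$, and otherwise it follows from (P2) and Lemma 3.3. Hence
$$\sum_P y_P\,\mathrm{sur}(P)\ \ge\ n-L(r)/\rho-2b. \tag{2}$$

Fix an outcome of the rounding. Let $\mathcal K_i$ be the family of kept pieces that have a strict majority in $C_i^*$. If it is nonempty, match its earliest piece $P$ to $C_i^*$. Let $\mathrm{far}_i$ count the points of $C_i^*$ with $w(x)>r$. By (P1) applied to $\mathrm{Ball}(c_i,r)$, the pieces of $\mathcal K_i$ contain at most $|P|+\mathrm{far}_i$ points of $C_i^*$. So
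$$\sum_{Q\in\mathcal K_i}\mathrm{sur}(Q)\ \le\ |P|+\mathrm{far}_i-|P\setminus C_i^*|\ =\ |P\cap C_i^*|+\mathrm{far}_i .$$
Summing over $i$, the number of correctly classified points is at least the total surplus of the kept pieces minus $\mathrm{far}(r)$. Now take expectations and use (2). ∎

When $r$ is much smaller than $R$, the term $L(r)/\rho$ is too large. In that range, however, each piece lies almost entirely in one optimal cluster. This lets us divide by $R$ instead.

**Lemma 3.5.** *Let $r<R$ and $J(r)=3bR/(R-r)$. Then*

*(a) $L(r)\le\mathrm{OPT}+10R\,J(r)$, and*

*(b) $\mathbb E\,\mathrm{err}(\mathcal C_r,\mathcal C^*)\le L(r)/R+\mathrm{far}(r)+2b+4J(r)$.*

*Proof.* Choose a representative in each piece $P$. Take a good point of $B_P$ if there is one, and failing that any good point of $P$. If $P$ has no good point, take a point of least $w$. The *label* of $P$ is the optimal cluster of its representative. A point of $P$ outside that cluster is *misplaced*.

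We first show that at most $J=J(r)$ points are misplaced. Let $B=B_P$ and $B'=P\setminus B$. Each lies in a ball of radius $r$, so by Lemma 3.2 the good points of each come from a single cluster. If all good points of $P$ come from one cluster, then at most $b(P)$ points of $P$ are misplaced.

Otherwise $B$ and $B'$ contain good points of two different clusters. Then $v(P)>0$, and every good point of $B$ is at distance more than $2R-r>r$ from $a_P$. By (P1) we can pair each point of $B'$ with its own point of $B$. In the sum $v(P)=\sum_{x\in P}(r-d(x,a_P))$:

* a pair of good points contributes at most $-2(R-r)$;
* an unpaired good point contributes at most $0$;
* a pair containing a bad point, or an unpaired bad point, contributes at most $2R$.

Hence $0<2R\,b(P)-2(R-r)(|B'|-b(P))$. The number of misplaced points of $P$ is therefore at most $b(P)+|B'|\le 3b(P)R/(R-r)$. Summing over the pieces gives the bound $J$.

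(a) Every piece has diameter at most $5r$. Indeed, if $v(P)>0$ then some point of $B$ is within $2r$ of $a_P$, since otherwise $v(P)\le r|B'|-r|B|\le0$.

Let $x$ be a misplaced point in a piece with representative $x'$. Then $w(x')\le w(x)+5r$. This follows from Lemma 3.2 if $x'$ is good, and from the choice of $x'$ otherwise. So $x$ is within $w(x)+10r$ of the center of $x'$. Assigning every piece to the center of its label is thus a feasible solution of cost at most $\mathrm{OPT}+10rJ$.

(b) Let $C_i'$ be the union of the pieces with label $C_i^*$, and let $\mathrm{sur}'$ denote surplus with respect to the sets $C_i'$. The difference $\mathrm{sur}(A)-\mathrm{sur}'(A)$ is at most twice the number of misplaced points in $A$. Applying Lemma 3.3 to every star gives
$$\sum\lambda\,\mathrm{sur}'(A)\ \ge\ n-L(r)/R-2b-2J. \tag{3}$$

For each nonempty $C_i'$, call its earliest piece $P_i$ a *leader*. Let $Z$ be the union of the bases of the leaders. By (P1), at most $|B_{P_i}|$ points of $C_i'$ are within $r$ of $c_i$. Every other point of $C_i'$ is misplaced or has $w(x)>r$. Hence $|S\setminus Z|\le\mathrm{far}(r)+J$.

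We claim that every star $(a,P,A)$ satisfies
$$\mathrm{sur}'(A)\ \le\ |A\setminus Z|+\mathbf 1[P\text{ is a leader}]\cdot|B_P|. \tag{4}$$
Suppose that $\mathrm{sur}'(A)$ is positive and is attained by $C_i'$. If $P_i\not\subseteq A$, then $A\cap C_i'$ avoids $Z$, and (4) holds. Otherwise $|A\cap C_i'|\le|A\setminus Z|+|B_{P_i}|$, which gives (4) when $P=P_i$. In the remaining case $P$ precedes $P_i$, so it has a different label. Then $|A\setminus C_i'|\ge|B_P|\ge|B_{P_i}|$ by (P1), and (4) holds again.

Summing (4) over the stars and using (3), we get
$$\sum_i y_{P_i}|B_{P_i}|\ \ge\ n-L(r)/R-\mathrm{far}(r)-2b-3J.$$
Matching each kept leader $P_i$ to $C_i^*$ classifies all its points correctly except the misplaced ones. This loses at most $J$ more points. ∎

*Proof of Theorem 3.2.* The algorithm solves $n^2$ linear programs of polynomial size, so it runs in polynomial time.

Let $\eta=6000\alpha$. We may assume $\eta\le1/4$: for larger $\alpha$ the instance also has the property with $\alpha=1/24000$, and the bound for that value is $O(\epsilon)$. We may assume $4m/\alpha\le n$, since otherwise the claim is trivial. Finally, we condition on
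$$\tfrac{50}{49}\,\mathrm{OPT}\le U\le2\,\mathrm{OPT}.$$
This fails with probability at most $1/n$, which adds at most one error in expectation.

By (1) we have $U/n\le R\le U$. Also $\eta\ge1/n$, so $g\le\eta R$. Let $\rho$ be the largest grid point that is at most $(1-\eta)R$. Then $\rho\ge(1-2\eta)R\ge R/2$. For $r\le\rho$, Lemmas 3.1 and 3.5(a) give
$$L(r)\ \le\ \mathrm{OPT}+\frac{240mR}{\eta}\ =\ \Big(1+\frac1{50}\Big)\mathrm{OPT}\ \le\ U .$$
Hence $\bar r\ge\rho$.

Put $\mu=\mathrm{OPT}/\rho$ and $\theta=\rho/\bar r=\Pr[r\le\rho]$. We bound the expected error with respect to $\mathcal C^*$ for each value of $r$.

* If $r\le\rho$, Lemma 3.5 gives at most $\mu+\mathrm{far}(r)+2b+14J(r)$.
* If $\rho<r\le\bar r$, Lemma 3.4 and $L(r)\le2\,\mathrm{OPT}$ give at most $2\mu+\mathrm{far}(r)+2b$.

A point $x$ is counted in $\mathrm{far}(r)$ with probability at most $w(x)/\bar r$. So $\mathbb E\,\mathrm{far}(r)\le\mathrm{OPT}/\bar r=\theta\mu$. The main terms therefore add up to at most
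$$\theta\mu+(1-\theta)\,2\mu+\theta\mu\ =\ 2\mu\ \le\ \frac{4m}{\alpha(1-2\eta)}\ =\ \frac{4m}\alpha+O(m),$$
whatever the value of $\theta$. For the remaining term,
$$\mathbb E\big[J(r)\,\mathbf 1[r\le\rho]\big]\ \le\ \frac{3bR}{\rho}\Big(\frac g{R-\rho}+\int_0^\rho\frac{ds}{R-s}\Big)\ \le\ 6b\Big(1+\ln\frac1\eta\Big).$$
Since $b\le8m$ and $\mathrm{err}(\mathcal C^*,\mathcal C_T)<m$, the theorem follows. ∎

## 4 The k-Means Problem

For $k$-means we have $\tau=8R^2$. Good points of different clusters can now be close to each other if both are far from their centers, so Lemma 3.2 is not available. The weaker statement $(\ast)$ still holds, with the cores defined as before.

**Lemma 4.1.** *Statement $(\ast)$ holds for $z=2$.*

*Proof.* Suppose that $x\in K_i$, that $x'\in C_j^*$ is good with $j\ne i$, and that $d(x,x')\le2R$. Then $w(x')^2+8R^2<d(x',c_i)^2\le9R^2$, so $x'\in K_j$. The roles of the two points are now symmetric, and we may assume $w(x')\le w(x)\le R$. But then $d(x,c_j)^2\le(w(x)+2R)^2\le w(x)^2+8R^2$, so $x$ is bad, a contradiction. ∎

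**Theorem 4.1 ($k$-means, known parameters).** *If the instance has the $(1+\alpha,\epsilon)$-property for $k$-means and we are given $\alpha$, $\epsilon$ and $\mathrm{OPT}$, then the output of Algorithm 1 is within distance $(16/\alpha+25)\epsilon$ of the target.*

*Proof.* The proof of Theorem 3.1 uses only $(\ast)$ to bound the number of errors by $2u+b+m$. Here $u\le b+\mathrm{OPT}/R^2=b+8m/\alpha$ and $b\le 8m$. ∎

To remove the parameters, we favor balls whose points are near the center, and we take the largest radius that passes a cost test. This works for both objectives.

> **Algorithm 3.** *Input:* the instance and $z$.
>
> *Step 1.* Let $U$ be five times the cost of a $\beta$-approximation from Fact 2.1(a).
>
> *Step 2.* For each $r$ with $r^z=U/2^h$ and $h\in\{0,\dots,\lceil\log_2(5\beta n)\rceil\}$, do the following. Set $Y=S$. For $j=1,\dots,k$, choose $a_j\in X$ to maximize the *gain* $\sum_{x\in Y}(r^z-d(x,a_j)^z)_+$, and remove $Q_j=Y\cap\mathrm{Ball}(a_j,r)$ from $Y$. Then let $s(r)=\sum_j\sum_{x\in Q_j}d(x,a_j)^z+r^z|Y|$.
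>
> *Step 3.* Output $Q_1,\dots,Q_k$ for the largest $r$ with $s(r)\le U$. If there is none, output any clustering.

**Theorem 4.2 (both objectives, no parameters).** *If the instance has the $(1+\alpha,\epsilon)$-property for $\Phi_z$, then the output of Algorithm 3 is within distance $O(\epsilon/\alpha)$ of the target. The algorithm is deterministic and runs in polynomial time.*

*Proof.* By (1) we may assume $R^z\ge\mathrm{OPT}/n$, since otherwise the claim is trivial. Also $R^z\le U$. So some trial radius $\rho$ satisfies $R^z/2\le\rho^z\le R^z$.

At this radius, $(\ast)$ shows that each $Q_j$ meets at most one core. Assign the sets $Q(i)$ to the cores as in Theorem 3.1. All of $K_i$ was in $Y$ when $Q(i)$ was chosen, so the gain at that step was at least $\sum_{x\in K_i}(\rho^z-w(x)^z)_+$. Since $s(\rho)$ equals $n\rho^z$ minus the total gain,
$$s(\rho)\ \le\ \sum_{x\text{ good}}\min(w(x),\rho)^z+b\rho^z\ \le\ (1+4\alpha)\mathrm{OPT}\ \le\ U.$$
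Hence the radius $r$ selected in Step 3 is at least $\rho$.

For this $r$, call a point $x$ *typical* if it is good, has $w(x)<\rho/3$, and lies in some $Q_j$ with $d(x,a_j)<\rho/3$. At most $b+3^z(\mathrm{OPT}+U)/\rho^z=O(m/\alpha)$ points are not typical.

By $(\ast)$, the typical points of any one $Q_j$ lie in one optimal cluster. Conversely, suppose that typical points $x\in Q_j$ and $x'\in Q_{j'}$, with $j<j'$, lie in one optimal cluster. Then $d(x',a_j)\le w(x')+w(x)+d(x,a_j)<\rho\le r$, so $x'$ would have been removed by step $j$. Thus the output and $\mathcal C^*$ induce the same partition of the typical points. ∎

## 5 Conclusions and Open Questions

For $k$-median, the leading constant 4 can be reached without any parameters. By Theorem A.1, knowing them does not improve it when the exponent of the running time is fixed, under the complexity assumptions stated there.

Three questions remain. Is a smaller constant possible when the exponent may depend on $\alpha$? What is the right constant for $k$-means, where our bounds with known parameters are 8 and 16? Can the parameters also be removed for min-sum clustering with arbitrary cluster sizes?

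## A Appendix: The Lower Bound

**Theorem A.1.** *Fix $z\in\{1,2\}$ and rationals $\delta,\alpha_0\in(0,1)$. Suppose a randomized algorithm is given $\alpha\le\alpha_0$, $\epsilon$, $\mathrm{OPT}$, and an instance with the $(1+\alpha,\epsilon)$-property for $\Phi_z$. Suppose that on every such input it outputs a $k$-clustering whose expected distance from the target is at most $(1-\delta)\,2^{z+1}\epsilon/\alpha$.*

*(a) If it runs in polynomial time, then NP = RP.*

*(b) If it runs in time $f(\alpha,\epsilon)$ times a polynomial, with $f$ computable, then Clique parameterized by the clique size has a randomized fixed-parameter algorithm.*

We build instances with many identical groups of points. The optimum merges exactly one group into a single cluster, and a hard problem decides which group. An algorithm that picks the wrong group errs twice: in the group it merges, and in the group it should have merged.

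A *CSP* here has $t$ variables with explicitly listed domains, and a table of allowed value pairs for each pair of variables. Let $N=\lceil24/\delta\rceil$. We start from a CSP that has exactly one solution and has a variable with domain $\{1,\dots,N\}$, called the *selector*. Let $g^*$ be the selector's value in the solution.

**A set system.** Create a *class* of sets for each variable, with one set per value. Create also a class for each pair of variables, with one set per allowed value pair. Let $p$ be the number of classes. Identify values with $\ell$-bit strings, where $\ell$ is logarithmic in the largest domain size.

For each pair class and each of its two variables, add a block of elements $(j,e)\in\{0,1\}^\ell\times\{0,1\}$. In this block, the variable's set for value $\sigma$ contains the elements with $e=\langle j,\sigma\rangle \bmod 2$. The set for a value pair that gives this variable the value $\sigma'$ contains those with $e\ne\langle j,\sigma'\rangle \bmod 2$.

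These two sets partition the block if $\sigma=\sigma'$, and otherwise they miss a quarter of it. There are fewer than $2p$ blocks. So exactly one choice of one set per class partitions the elements; call it the *exact cover*. Every other choice misses at least a $\gamma=1/(8p)$ fraction. Duplicate all elements equally, and let $W$ be their total number. We fix $W$ below.

**The metric.** Let
$$D=100,\qquad M=WD^z/4,\qquad q=\lceil16(p+N+2)/\delta\rceil,\qquad k=Nq-q+1+p .$$
Take the shortest-path metric of the following graph.

* There are $N$ *groups*. Each has a *hub* joined by edges of length 1 to $q$ *sites*. Each site holds $M$ coincident data points.
* There is a vertex for each set. Each class has $W$ *anchors*, each joined by edges of length 2 to all sets of the class.
* Each element is joined by edges of length $D$ to the sets that contain it.
* For each $g\le N$ there are $W$ *links of type $g$*. Each is joined by edges of length $D$ to the selector sets for the values other than $g$, and by an edge of length $D+2$ to hub $g$.

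The data points are the site points, anchors, elements and links. Any vertex may be a center.

The *intended centers* are the $p$ sets of the exact cover, hub $g^*$, and all sites outside group $g^*$. The target assigns each point to its nearest intended center. The cost of this assignment is
$$V=qM+H+W\big((D+2)^z-D^z\big),\qquad\text{where}\quad H=W\big(p2^z+(N+1)D^z\big).$$
The last term of $V$ is at most $M/5$. Hence $V\le qM+4(p+N+2)M\le(1+\delta/4)qM$. Set
$$\alpha=\min\Big(\alpha_0,\frac{\gamma W}{4V}\Big),\qquad \epsilon=\Big(1+\frac\delta4\Big)\frac{\alpha V}{2^z n}.$$
Both $V$ and $n$ are proportional to $W$, so $\alpha$ and $\epsilon$ depend only on $p$ and the fixed constants. Choose $W$, polynomially large, so that $\epsilon n$ is an integer and $k(D+4)^z\le\gamma W/2$. The instance, $V$, $\alpha$ and $\epsilon$ can all be computed without knowing the solution.

**Lemma A.1.** *This instance has $\mathrm{OPT}=V$ and has the $(1+\alpha,\epsilon)$-property.*

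*Proof.* We first show that every other set of at most $k$ centers costs at least $V+\gamma W/2$. If an anchor, element or link is itself a center, charge it $(D+4)^z$ instead of zero. This overstates the cost by at most $\gamma W/2$, so it suffices to show that the charged cost is at least $V+\gamma W$. Every anchor now pays at least $2^z$, and every element or link at least $D^z$. These minimum payments total $H$.

Suppose $Nq-q+1+i$ centers lie in the groups, and $h$ of them are hubs. Then $q-1-i+h$ sites are not centers. Each such site costs at least $M$, and at least $2M$ unless its hub is a center. Let $c$ be the number of classes with no center among their sets and anchors. Counting centers gives $c\ge i$. The anchors of such a class pay at least $WD^z=4M$ above their minimum.

If $c\ge1$, the cost is at least $H+4cM+(q-1-c)M\ge H+(q+2)M\ge V+W$. So let $c=0$, and hence $i\le0$. If the sites cost at least $(q+1)M$, the total is again at least $V+W$. This covers the case $h=0$, because $2(q-1)\ge q+1$.

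The only case left is $i=0$ and $h=1$, where the $q$ sites that are not centers make up the group $g$ of the open hub. Each class then has exactly one center, and there are no other centers outside the groups. Whatever the center of the selector class is, the links of at least one type pay at least $(D+2)^z$ each. This brings the cost to at least $V$. Since the centers are not the intended ones, one of the following adds at least $\gamma W$ more.

* The center of some class is an anchor. Then the anchors of that class pay at least $4^z$ each.
* The class centers are sets, but they are not the exact cover. Then at least $\gamma W$ elements pay at least $(D+4)^z$ each.
* The class centers are the exact cover, but $g\ne g^*$. Then the links of type $g^*$ pay at least $(D+3)^z$ each.

Thus $\mathrm{OPT}=V$. Since $\alpha V\le\gamma W/4$, every $(1+\alpha)$-approximation uses exactly the $k$ intended centers. For each data point, the second-nearest intended center is at least 2 farther away than the nearest. So each wrongly assigned point adds at least $2^z$ to the cost, and there are at most $\alpha V/2^z<\epsilon n$ such points. ∎

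Let $\mathcal O_g$ be the partition of the site points in which group $g$ is one cluster and every other site is its own cluster. For a $k$-clustering $\mathcal C$, let $\mathrm{err}_g(\mathcal C)$ be the number of site points misclassified by a best matching between $\mathcal C$ and $\mathcal O_g$. This can be computed in polynomial time, and $\mathrm{err}_{g^*}(\mathcal C)\le\mathrm{err}(\mathcal C,\mathcal C_T)$.

**Lemma A.2.** *Every $k$-clustering $\mathcal C$ satisfies $\frac1N\sum_g\mathrm{err}_g(\mathcal C)\ge(1-\delta/8)\,2qM$.*

*Proof.* Fix a maximum-weight matching $\pi$ between the clusters of $\mathcal C$ and the $Nq$ sites, where the weight of a pair is its number of common points. Call a site point *stray* if it is not in the cluster matched to its site. The number $s$ of stray points is at least $(Nq-k)M=(q-1-p)M$.

Let $s_g$ count the stray points of group $g$. Let $s'_g$ count the stray points that lie in clusters matched to sites of group $g$. Then $\sum_gs_g=s$ and $\sum_gs_g'\le s$.

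Consider any matching between $\mathcal C$ and $\mathcal O_g$. The cluster matched to group $g$ contains at most $M+s_g$ points of that group. Among the other edges, discard those that use a cluster which $\pi$ matches into group $g$. This loses weight at most $s'_g$.

The remaining edges can be combined with the edges of $\pi$ at group $g$ to form a matching. By the maximality of $\pi$, their weight is at most the weight of $\pi$ outside group $g$, which is $(N-1)qM-(s-s_g)$. Hence
$$\mathrm{err}_g(\mathcal C)\ \ge\ (q-1)M+s-2s_g-s'_g .$$
The average over $g$ is at least $(2-3/N)(q-1-p)M\ge(1-\delta/8)\,2qM$. ∎

*Proof of Theorem A.1.* Run the assumed algorithm on the instance above. By Lemma A.1, its output $\mathcal C$ satisfies
$$\mathbb E\,\mathrm{err}_{g^*}(\mathcal C)\ \le\ 2(1-\delta)(1+\delta/4)V\ \le\ (1-7\delta/16)\,2qM .$$
By Lemma A.2, some $g$ has $\mathbb E\,\mathrm{err}_g(\mathcal C)\ge(1-\delta/8)\,2qM$. Each $\mathrm{err}_g$ lies in $[0,NqM]$. So repeated runs estimate all $N$ expectations to within $\delta qM/4$, with failure probability exponentially small in the number of runs. The value with the largest estimate is then different from $g^*$. We can therefore *rule out one value of the selector*.

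Now take any CSP with exactly one solution, and write assignments as bit strings with one block per variable. Maintain a list of prefixes, none extending another, one of which is a prefix of the solution. Start with the empty prefix and repeat the following.

* If all prefixes have full length, test each of them and stop.
* Otherwise, if the list has fewer than $N$ members, replace a shortest one by its two extensions.
* Otherwise, add to the original CSP a selector whose value $g$ restricts every variable to agree with the $g$-th prefix. The new CSP has exactly one solution. Rule out one selector value and delete that prefix.

At most $N$ prefixes of each length are split, so there are polynomially many rounds. With high probability we find the solution. The time is polynomial in case (a). In case (b) it is a computable function of $t$ times a polynomial, because $\alpha$ and $\epsilon$ depend only on $t$. On CSPs that do not have exactly one solution we cut the procedure off at this time bound, and we accept only verified solutions.

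For (a), a 3SAT formula is a CSP with one variable per clause, ranging over the satisfying assignments of that clause. So we can solve uniquely satisfiable formulas in randomized polynomial time. This implies NP = RP [VV86].

For (b), finding a $t$-clique in a graph on $\nu$ vertices is a CSP with $t$ variables. For each variable in turn, draw $j$ uniformly from $\{1,\dots,\lceil\log_2\nu\rceil+1\}$ and keep each of its values independently with probability $2^{-j}$.

Suppose that $s\ge1$ values of this variable currently extend to solutions. For the $j$ with $2s\le2^j<4s$, exactly one of them survives with probability at least $3/16$. So if a clique exists, the final CSP has exactly one solution with probability at least $1/(C\log\nu)^t$, for an absolute constant $C$. Since $(C\log\nu)^t\le F(t)\,\nu$ for a computable function $F$, repetition gives a randomized fixed-parameter algorithm for Clique. ∎
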